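# Ideal Substitute Classifiers against Image Watermarks: Certified Attacks and Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Saberi et al. attack image watermarks in two ways. Diffusion purification is certified against every detector, but it can cost distortion of order $w\sqrt d$ for a watermark with Wasserstein budget $w$ in dimension $d$. Their attack through a substitute classifier has no certificate. We determine how far a substitute can improve on purification.

Our attacker has polynomially many watermarked samples. It also makes polynomially many queries, at inverse-polynomial precision, to the logits and gradients of Bayes-optimal substitutes trained with Gaussian noise augmentation. Consider standard Gaussian latents, a budget $1/\mathrm{poly}(d)\le w\le1$, and a constant number $L$ of positive noise levels, chosen optimally but in advance. We prove that the least $\ell_2$ distortion that removes every watermark is $w\,d^{1/(L+2)}$, up to a logarithmic factor. Thus a noiseless substitute leaves the exponent at $1/2$, while one noise-augmented substitute lowers it to $1/3$. We also treat arbitrary sets of levels and budgets up to $\sqrt d$.

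Some assumption on the data is necessary. We construct an image distribution on which substitutes at all positive noise levels together improve on purification by at most a factor $O(\sqrt{\log d})$.

## 1 Introduction

Watermarks are a leading tool for identifying AI-generated images, and their value depends on how much an attacker must change an image to erase one. Saberi et al. (2024) bound this cost in terms of the Wasserstein distance $w$ between the real and watermarked distributions. Adding Gaussian noise of size about $w$ to each coordinate, and then denoising, defeats every detector. The noise has length $w\sqrt d$. An attacker who knew an optimal coupling of the two distributions would need distortion only $O(w)$.

When purification is too destructive, Saberi et al. train a classifier to separate watermarked from real images and follow its gradient. This attack transfers to the true detector in their experiments. Their appendix also reports that Gaussian noise augmentation improved transfer for StegaStamp. This raises a question: how much of the factor $\sqrt d$ can a substitute save, if the attack must remain certified?

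We answer this question for ideal substitutes. For standard Gaussian latents, $1/\mathrm{poly}(d)\le w\le1$, and a sufficiently large polynomial query budget, the optimal worst-case distortion with a constant number $L$ of preselected noise levels is
$$\widetilde\Theta\big(w\,d^{1/(L+2)}\big).$$

The attack runs a Langevin path from the image and subtracts the substitute's gradient, averaged along that path. By time reversal, the output has almost the law of a much noisier image, although that noise is never added. The lower bound uses a watermark that is invisible to substitutes trained with large noise, and hidden behind a random codebook from substitutes trained with small noise.

**Summary of Contributions.**

1. For Gaussian latents, we give a substitute attack whose transfer is certified for every watermark of budget $w$ and every detector (Theorem 1).
2. For every fixed set of $L$ noise levels, we prove a lower bound that matches it up to a factor $O((L+1)\log Q)$, where $Q$ bounds the queries, the samples and the inverse precision (Theorem 2).
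3. We show that, without assumptions on the image distribution, purification is optimal up to a factor $O(\sqrt{\log Q})$, even when all positive noise levels are available (Theorem 3).

## 2 Prior Work

**Watermark Removal.** Saberi et al. (2024) and Zhao et al. (2024) certify attacks that add noise and then denoise. Existing guarantees for substitute attacks relate the substitute to the detector. Hu et al. (2024) bound transfer through the agreement of surrogate and target decoders. Yao (2026) assumes that the surrogate approximates the detector uniformly on the attack region. We assume no such relation.

**Robust Watermarks.** Gunn et al. (2025) use pseudorandomness to prevent a substitute from being trained efficiently. Lee and Chang (2026) study computational robustness under detector access. Our lower bounds hand the attacker the ideal substitute, keep the Wasserstein budget small, and use no computational assumption. The periodic layer in Theorem 2 is a form of spread-transform dither modulation (Chen and Wornell, 2001). Theorem 3 uses the established idea of content-dependent keys (Fridrich and Goljan, 2000).

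**Scores and Transport.** Transport along the Ornstein–Uhlenbeck flow (Otto and Villani, 2000; Kim and Milman, 2012) uses scores at a continuum of noise levels. Our step uses one level. It is a time-reversed form of the classical synchronous coupling of two diffusions, and its discretization analysis is the usual Girsanov argument (Chen et al., 2023).

The closest lower bound is that of Xun and Price (2026), for diffusion sampling. They show that at a blind query a random codebook is either missed or averaged out, except in a narrow window of noise levels. Lemma 3 is a version of this phenomenon, and we likewise compare the true oracle with a simulated one. Our attacker already holds samples, and the quantity we bound is distortion. The new steps are to use the codebook to conceal a second, robust watermark and to bound the Wasserstein cost of doing so.

## 3 Robustness of Gaussian Latent Watermarks to Substitute Attacks

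We first define the model, then state the attack and the lower bound. Proofs are in the appendices.

### 3.1 Watermarks and Substitutes

Let $\mathcal R$ be the distribution of real images on $\mathbb R^d$. Write $|\cdot|$ for the Euclidean norm, $\mathsf W$ for the corresponding 1-Wasserstein distance, and $\gamma$ for the standard Gaussian measure. For a distribution $\mu$, let $\mu_t$ be the law of
$$e^{-t}x+\sqrt{1-e^{-2t}}\,\xi,\qquad x\sim\mu,\quad \xi\sim\gamma .$$
We denote this noising operator by $P_t$. In diffusion notation, $\bar\alpha=e^{-2t}$.

**Definition 1 (Watermarking Scheme).** A scheme with budget $w$ draws a secret key. The key determines a watermarked distribution $\mathcal F$ and a detector $D:\mathbb R^d\to\{0,1\}$. We require $\mathsf W(\mathcal R,\mathcal F)\le w$ for every key.

The proof of Theorem 1 of Saberi et al. shows that
$$\mathsf{TV}(\mathcal R_t,\mathcal F_t)\le \operatorname{erf}\Big(\frac{w}{2\sqrt{2(e^{2t}-1)}}\Big).\tag{1}$$

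**Definition 2 (Ideal Substitute).** Put $h_t=d\mathcal F_t/d\mathcal R_t$. The substitute at level $t$ is $\log h_t$, the logit of the Bayes-optimal classifier between $\mathcal F_t$ and $\mathcal R_t$. Level $0$ is available when $h_0$ is smooth and positive.

**Definition 3 (Substitute Attack).** An $(S,Q,\Delta)$-attack knows $\mathcal R$ and the scheme, but not the key. It receives a target $x\sim\mathcal F$ and $Q$ further independent samples from $\mathcal F$. It makes at most $Q$ adaptive queries $(t,z)\in S\times\mathbb R^d$. Each query returns
$$\big(\log h_t(z),\nabla\log h_t(z)\big)$$
plus fresh $N(0,Q^{-2}I_{d+1})$ noise. The attack outputs $y$ with $|y-x|\le\Delta$. Its computation is unrestricted.

The evasion error is $e_0=\mathbb P[D(y)=0]$, and the false-positive error is $e_1=\mathbb P_{x'\sim\mathcal R}[D(x')=1]$. Both are averaged over the key. Real images are not attacked.

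**Standing assumptions.** Fix $0<\epsilon<1/2$. Positive constants $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. Throughout,
$$Q\ge\max\{d,C_\epsilon\},\qquad 1/Q\le w\le\sqrt d,\qquad T=\min\{w^2,1\}.$$
If $S\cap(0,T)=\{t_1<\dots<t_L\}$, set $t_0=0$ and $t_{L+1}=T$, and define
$$B(S)=\max_{0\le i\le L}\ \min\Big\{\sqrt{t_{i+1}d},\ \ w\,\frac{t_{i+1}}{t_i}\Big\}.$$
Division by zero gives $+\infty$.

### 3.2 A Certified Substitute Attack

In the rest of Section 3 we take $\mathcal R=\gamma$, as for the initial latent of a diffusion model. The following procedure imitates $P_u$ using only the substitute at level $t$.

> **Algorithm 1.** The inputs are an image $x_0$, a level $t$, a duration $u$ and a step count $n$. Put $a=e^{-u/n}$. Let $G_k$ be the oracle's answer for $\nabla\log h_t(x_k)$. With independent $\xi_k\sim\gamma$, run
> $$x_{k+1}=ax_k+(1-a)G_k+\sqrt{1-a^2}\,\xi_k,\qquad 0\le k<n.$$
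> Return $y=x_0-(1-a)\sum_{k=1}^na^{k-1}G_k$.

**Theorem 1.** *Let $\mathcal R=\gamma$, let $S$ have $L$ levels in $(0,T)$, and let $Q\ge C_\epsilon(L+1)^5d^4$. There is an $(S,Q,\Delta)$-attack with*
$$\Delta\le C_\epsilon(L+1)B(S)$$
*whose output is within total variation $\epsilon$ of $\gamma$ for every $\mathcal F$ with $\mathsf W(\gamma,\mathcal F)\le w$. Hence $e_0+e_1\ge1-\epsilon$ for every detector.*

The attack uses no extra samples and only $O(d)$ arithmetic operations per query and per stage. The two terms in $B(S)$ are the costs of passing from level $t_i$ to level $t_{i+1}$ by adding noise and by running Algorithm 1.

### 3.3 Fundamental Constraints for Substitute Attacks

No attack does much better than the cheaper of these two options.

**Theorem 2.** *Let $\mathcal R=\gamma$ and $0\le t_-<t_+\le T$. There is a scheme with budget $w$ such that $e_0+e_1\le\epsilon$ against every $(S,Q,\Delta)$-attack with $S\cap(t_-,t_+)=\emptyset$ and*
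$$\Delta\le\frac{c_\epsilon}{\log Q}\min\Big\{\sqrt{t_+d},\ \ w\,\frac{t_+}{t_-}\Big\}.$$

The scheme depends on $Q$ and on the interval. This is the order of quantifiers in a certificate, where one attack must handle every watermark.

**Corollary 1.** *Let $\mathcal R=\gamma$ and $Q\ge C_\epsilon(L+1)^5d^4$, and put*
$$\Delta_L=w\,(Td/w^2)^{1/(L+2)}.$$
*Some set of at most $L$ levels admits an attack of radius $C_\epsilon(L+1)\Delta_L$ that forces $e_0+e_1\ge1-\epsilon$ for every scheme with budget $w$. For every set with at most $L$ positive levels, some scheme with budget $w$ has $e_0+e_1\le\epsilon$ against all attacks of radius $c_\epsilon\Delta_L/\log Q$.*

For $w\le1$ and polynomial $Q$, this gives the following values.

| Substitutes available | Optimal distortion, up to logarithms |
|---|---|
| None, or only the noiseless one | $w\,d^{1/2}$ |
| One, with noise standard deviation about $w\,d^{-1/6}$ | $w\,d^{1/3}$ |
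| Two | $w\,d^{1/4}$ |
| $\lceil\log d\rceil$ | $w$ |

The watermark of Theorem 2 is a mixture of Gaussian bumps in $m$ dimensions, each of variance $\tau^2\approx t_+/\log Q$. Their centers satisfy secret periodic constraints, which are all that the detector checks. At levels above $t_+$, the constraints are smoothed away. At levels below $t_-$, the substitute shows only the bumps that the attacker has already seen.

The bumps merge when their variance grows by about $t_-$. Their radius then grows by about $t_-\sqrt m/\tau$, and this is the Wasserstein cost $w$. Breaking the constraints blindly costs $\tau\sqrt m\approx w\tau^2/t_-$.

## 4 Limits of Substitute Attacks for Arbitrary Image Distributions

Certificate (1) holds for every $\mathcal R$. An attacker can add noise of standard deviation $w/\epsilon$ and then sample from the posterior under $\mathcal R$. This forces $e_0+e_1\ge1-\epsilon$ at radius $C_\epsilon w\sqrt d$, with no queries. At this level of generality, substitutes add almost nothing.

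**Theorem 3.** *Suppose $\log Q\le c_\epsilon d$. There are a distribution $\mathcal R$ on $\mathbb R^d$ and a scheme with budget $w$ such that $e_0+e_1\le\epsilon$ against every $((0,\infty),Q,\Delta)$-attack with*
$$\Delta\le c_\epsilon\,w\sqrt{d/\log Q}.$$

At small noise, a random checksum hides the location of the mark. At large noise, the substitute cannot read the part of the image that selects the key.

## 5 Conclusion

For Gaussian latents, the worst-case value of ideal substitutes is determined by the gaps between their noise levels, up to a factor $O((L+1)\log Q)$. For unrestricted image distributions, they cannot substantially improve the purification certificate.

These results concern Euclidean distortion in an oracle model. We do not count the cost of training a substitute, which favors the attacker. The hard schemes use infinite random keys and are not practical proposals. Finding efficient versions of them, and closing the remaining factors, are open problems.

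## 6 Ethics Statement

This work is theoretical, and no deployed system was attacked. Its purpose is to clarify what an evaluation with substitute models can establish about a watermark.

## A Proof of Theorem 1 and Corollary 1

**Statement.** For $\mathcal R=\gamma$ and $Q\ge C_\epsilon(L+1)^5d^4$, radius $C_\epsilon(L+1)B(S)$ suffices to bring every $\mathcal F$ of budget $w$ within total variation $\epsilon$ of $\gamma$.

We first bound the substitute's gradient, independently of the dimension.

**Lemma 1.** *If $\mathsf W(\gamma,\mathcal F)\le w$ and $0<t\le T$, then $\mathbb E_{\mathcal F_t}|\nabla\log h_t|\le4w/t$.*

*Proof.* Couple $X\sim\gamma$ and $X'\sim\mathcal F$ optimally. Put $J=\lfloor|X-X'|/w\rfloor$ and $\pi_j=\mathbb P[J=j]$. Since $\mathbb EJ\le1$, the entropy of $J$ is at most $\log4$.

Let $\mathcal R^j,\mathcal F^j$ be the laws of $X,X'$ given $J=j$. Convexity of relative entropy and the bound $\mathcal R^j_{t/2}\le\gamma/\pi_j$ give
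$$\mathsf{KL}(\mathcal F^j_{t/2}\|\gamma)\le\mathsf{KL}(\mathcal F^j_{t/2}\|\mathcal R^j_{t/2})+\log\frac1{\pi_j}\le\frac{(j+1)^2w^2}{2t}+\log\frac1{\pi_j}.$$
Along $P_t$, the Fisher information $I$ relative to $\gamma$ is nonincreasing and equals minus the derivative of relative entropy. Thus $I(\mathcal F^j_t)\le\frac2t\mathsf{KL}(\mathcal F^j_{t/2}\|\gamma)$. Therefore
$$\int|\nabla h_t|\,d\gamma\le\sum_j\pi_j\sqrt{I(\mathcal F_t^j)}\le\frac{2w}t+\sqrt{\frac{2\log4}t}\le\frac{4w}t,$$
using $\sqrt t\le w$. ∎

**Lemma 2.** *In the setting of Lemma 1, suppose the gradient answers have mean squared error at most $\delta^2\le1$ at a point drawn from $\mathcal F_t$. Put $\eta=\delta\sqrt u+6ud/(t\sqrt n)$. If $x_0\sim\mathcal F_t$, the output of Algorithm 1 satisfies, for every $\Delta>0$,*
$$\mathsf{TV}(\operatorname{law}(y),\mathcal F_{t+u})\le\eta,\qquad \mathbb E\min\{|y-x_0|,\Delta\}\le5\min\{u,1\}\frac wt+\eta\Delta .$$

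*Proof.* Put $g=\nabla\log h_t$ and consider
$$dX_s=(g(X_s)-X_s)\,ds+\sqrt2\,d\mathsf B_s,\qquad X_0\sim\mathcal F_t,$$
where $\mathsf B$ is a Brownian motion. This is the Langevin diffusion of the smooth positive density of $\mathcal F_t$, so it is stationary and reversible.

Let $\sigma^2=1-e^{-2t}\ge t/2$, and let $\xi$ be the noise used in forming $z\sim\mathcal F_t$. Differentiating the Gaussian convolution gives
$$\nabla g(z)=\sigma^{-2}\big(\operatorname{Cov}(\xi\mid z)-e^{-2t}I_d\big).$$
Hence $\mathbb E\|\nabla g\|_{\rm HS}^2\le\sigma^{-4}(\mathbb E|\xi|^4+d)\le16d^2/t^2$. By reversibility and the spectral theorem,
$$\mathbb E|g(X_s)-g(X_0)|^2\le2s\,\mathbb E\|\nabla g\|_{\rm HS}^2\le32sd^2/t^2.$$

Let $\mathbb A$ be the law of the algorithm's trajectory $(x_k,G_k)_{k=0}^n$. Let $\mathbb S$ be the law of the points $X_{ku/n}$ together with oracle answers at those points. The algorithm solves the same equation with $g$ replaced by $G_k$ on the $k$th time interval. Girsanov's entropy bound gives
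$$\mathsf{KL}(\mathbb S\|\mathbb A)\le\frac14\int_0^u\mathbb E\big|g(X_s)-G_{\lfloor ns/u\rfloor}\big|^2ds\le\frac{u\delta^2}2+\frac{16u^2d^2}{nt^2}.$$
By Pinsker's inequality, $\mathsf{TV}(\mathbb S,\mathbb A)\le\eta/2$. The law $\mathbb S$ is invariant under $k\mapsto n-k$, so $\mathbb A$ is within $\eta$ of its own reversal.

Applied to the reversed trajectory, the output formula gives
$$x_n-(1-a)\sum_{k=1}^na^{k-1}G_{n-k}=a^nx_0+\sqrt{1-a^2}\sum_{k=1}^na^{k-1}\xi_{n-k}.$$
The right side has law exactly $\mathcal F_{t+u}$. This proves the first claim.

Under $\mathbb S$, Lemma 1 gives $\mathbb E|y-x_0|\le(1-e^{-u})(4w/t+\delta)$. Since $\delta\le1\le w/t$, the second claim follows on passing from $\mathbb S$ to $\mathbb A$. ∎

*Proof of Theorem 1.* Put $T'=\frac12\log(1+4w^2/\epsilon^2)$. By (1), $\mathsf{TV}(\mathcal F_{T'},\gamma)\le\epsilon/5$. Also
$$T\le T'\le C_\epsilon T\log(2d),\qquad\min\{T',1\}\le C_\epsilon T.$$
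Stage $i=0,\dots,L$ advances from level $t_i$ to level $t_{i+1}$, except that the last stage ends at $T'$. Its duration $u$ satisfies $\min\{u,1\}\le C_\epsilon t_{i+1}$.

- If $\sqrt{t_{i+1}d}\le wt_{i+1}/t_i$, apply $P_u$. An input with law $\mathcal F_{t_i}$ has mean norm at most $2\sqrt d$, so its mean displacement is at most $4\sqrt{\min\{u,1\}d}$.
- Otherwise apply Algorithm 1 at level $t_i$. In this case $t_{i+1}/t_i\le\sqrt d$, because $t_{i+1}\le w^2$. We have $\delta=\sqrt d/Q$, so taking $n=\lceil C_\epsilon(L+1)^4d^4\rceil$ gives $\eta\le\eta_0:=\epsilon/(5(L+1)^2)$.

By induction, the input of stage $i$ is within total variation $i\eta_0$ of $\mathcal F_{t_i}$. The displacement of that stage, truncated at $\Delta$, therefore has mean at most $C_\epsilon B(S)+(i+1)\eta_0\Delta$. By Markov's inequality, the total displacement exceeds $\Delta$ with probability at most
$$C_\epsilon(L+1)B(S)/\Delta+(L+1)^2\eta_0 .$$
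Choose $\Delta$ so that this is at most $2\epsilon/5$, and return the original image when the displacement exceeds $\Delta$. The output is within $(L+1)\eta_0+\epsilon/5+2\epsilon/5\le\epsilon$ of $\gamma$. ∎

*Proof of Corollary 1.* Put $r=\Delta_L/w\ge1$, so that $\Delta_L^2/d=Tr^{-L}$. The levels $t_i=Tr^{i-L-1}$ give $B(S)\le\Delta_L$. If $r=1$, no levels are needed.

Conversely, every $S$ satisfies $t_{i+1}\le\max\{B(S)^2/d,\ t_iB(S)/w\}$. If $B(S)<\Delta_L$, induction gives $t_i<Tr^{i-L-1}$ for $i\ge1$. The sequence then cannot reach $T$ within $L+1$ steps, a contradiction. Now apply Theorems 1 and 2. ∎

## B Proof of Theorem 2

**Statement.** For $\mathcal R=\gamma$, some scheme of budget $w$ has $e_0+e_1\le\epsilon$ against all attacks that avoid the levels in $(t_-,t_+)$ and have radius at most $c_\epsilon\min\{\sqrt{t_+d},wt_+/t_-\}/\log Q$.

**Conventions.** Put $\ell=\log Q$ and $\beta=Q^{-2}$, and let $K$ be a large constant. Call a quantity *negligible* if, for each fixed $A$, it is at most $Q^{-A}$ once $K$ is large enough in terms of $A$ and $\epsilon$. A random quantity is negligible if it has a negligible bound outside an event of negligible probability. Exponents in $Q^{O(1)}$ never depend on $K$. Only finitely many values of $A$ are needed, so the final $K$ depends only on $\epsilon$.

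We use two elementary facts here and in Appendix C.

**(F1)** If $f,f^*\ge\beta/2$, then
$$|\log f-\log f^*|+|\nabla\log f-\nabla\log f^*|\le\frac2\beta\big(1+|\nabla\log f^*|\big)\big(|f-f^*|+|\nabla f-\nabla f^*|\big).$$

**(F2)** Run an attack against a simulated oracle with the same Gaussian answer noise. Suppose that, outside probability $\nu$, the true and simulated noiseless answers differ by at most $Q^{-3}$ at every query of this run. Then the true and simulated runs can be coupled to agree outside probability $\nu+1/Q$. Indeed, each pair of noisy answers can be coupled with failure probability at most $Q^{-2}$.

**Step 1: parameters.** Set
$$N=Q^3,\quad b=\lceil32\ell\rceil,\quad s^2=\frac{t_+}{K^3\ell},\quad\tau=\frac{\sqrt\epsilon\,s}{100},\quad\Delta_*=\min\Big\{\tau\sqrt d,\frac{w\tau^2}{2Kt_-}\Big\}.$$
It suffices to withstand radius $c_\epsilon\Delta_*$.

If $\Delta_*<w$, a one-coordinate scheme withstands radius $c_\epsilon w$ even when the attacker knows everything. For $w$ above a large constant, shift the first coordinate by $w$ and threshold it at $w/2$. For smaller $w$, round that coordinate to $w\mathbb Z$ and flag points within $c_\epsilon w$ of this lattice.

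Assume now that $\Delta_*\ge w$. Put $m=\lfloor\Delta_*^2/\tau^2\rfloor\le d$ and $\theta=w/(K\tau\sqrt m)$. Then
$$\tau\sqrt m\ge\frac{\Delta_*}2,\qquad\theta\le\frac2K,\qquad\theta^2m\ge K\ell,\qquad2t_-\le\theta\tau^2.\tag{2}$$
In particular $b\le m$. Also $m$, $1/\tau$ and $4^b$ are $Q^{O(1)}$. Define
$$v_k=e^{k\theta}\tau^2,\qquad\lambda=(2\pi ev_3)^{-m/2}.$$
We work in the first $m$ coordinates. The others remain independent standard Gaussians and are ignored by the detector.

**Step 2: the scheme.** Let $\psi:\mathbb R\to\mathbb R$ equal $4$ within distance $1/8$ of $\mathbb Z$, and $0$ elsewhere. For each $j\le N$, independently draw a uniform orthonormal frame $(u_{ji})_{i\le b}$ in $\mathbb R^m$ and independent uniform phases $\omega_{ji}\in[0,1]$. Put
$$p_j(c)=\prod_{i=1}^b\psi\big(\langle u_{ji},c\rangle/s+\omega_{ji}\big),\qquad p=\frac1N\sum_jp_j.$$
Thus $0\le p\le4^b$ and $\mathbb Ep(c)=1$ for every $c$.

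Given these, draw independent Poisson processes $\Pi_j$ of intensities $\lambda p_j/N$, and let $\Pi$ be their union. Write $\varphi_v$ for the density of $N(0,vI_m)$, and define
$$H_t(z)=\frac1\lambda\sum_{c\in\Pi}\varphi_{v(t)}(e^{-t}z-c),\qquad v(t)=\tau^2+1-e^{-2t}.$$
These functions are almost surely smooth. They satisfy $H_t=P_tH_0$, and $Z:=\int H_0\,d\gamma$ equals $H_\infty$. Let $\mathcal F$ have density $\beta+(1-\beta)H_0/Z$ relative to $\gamma$. Then
$$h_t=\beta+(1-\beta)H_t/Z.$$

The detector flags $y$ if, for some $j$, at least $3b/4$ of the numbers $\langle u_{ji},y\rangle/s+\omega_{ji}$ lie within $1/4$ of $\mathbb Z$. Hoeffding's inequality over the phases gives
$$e_1\le Ne^{-b/8}\le1/Q.$$

Let $\bar H_t$ be the mean of $H_t$ given the frames and phases. Define $t_*$ by $v(t_*)=v_5$, so that $t_*=O(\theta\tau^2)$.

**Lemma 3.** *Fix the frames, the phases, $z$ and $t$. The following hold, with bounds uniform in these choices.*

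*(a) If $t\le t_-$, then $H_t(z)$ and $\nabla H_t(z)$ are negligible.*

*(b) If $t_+\le t\le\infty$, then $H_t(z)-1$ and $\nabla H_t(z)$ are negligible. So are the contributions of any one additional center, wherever it lies.*

*(c) $\mathbb E|H_{t_*}(z)-\bar H_{t_*}(z)|$ is negligible.*

**Lemma 4.** *With probability $1-O(1/K)$ over the key, $\mathsf W(\gamma,\mathcal F)\le w$.*

These are proved in Appendices D and E. For keys that violate the budget, replace $\mathcal F$ by $\gamma$. This changes $e_0$ by $O(1/K)$, so we may analyze the unmodified scheme.

**Step 3: planting the observed images.** Denote the target by $x_0$ and the other samples by $x_1,\dots,x_Q$. Each comes either from the component $\beta\gamma$ or from a bump with a label $(j_k,c_k)$, where $c_k\in\Pi_{j_k}$. Consider the following *planted law*.

1. Choose distinct $j_0,\dots,j_Q$ uniformly. Independently draw pairs $x_k\sim\gamma$ and $c_k\sim N(x_k,\tau^2I_m)$.
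2. Draw all frames uniformly and independently of item 1.
3. Give $\omega_{j_ki}$ the density $\psi(\langle u_{j_ki},c_k\rangle/s+\cdot)$ on $[0,1]$. Draw the other phases uniformly.
4. Draw Poisson processes $\Pi'_j$ of intensities $\lambda p_j/N$. Obtain the $\Pi_j$ by adding $c_k$ to $\Pi'_{j_k}$ for each $k$.

Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that a Poisson process $\Pi$ with intensity measure $\mu$ satisfies
$$\mathbb E\sum_{c\in\Pi}f(c,\Pi)=\int\mathbb Ef(c,\Pi\cup\{c\})\,\mu(dc)\qquad(f\ge0).$$
Apply it to each $\Pi_{j_k}$. Restrict the true law to the event that all images come from bumps with distinct indices. This restriction has density
$$(1-\beta)^{Q+1}Z^{-(Q+1)}\prod_{k=0}^Q(1-k/N)$$
relative to the planted law. Under the planted law, $Z-1$ is negligible by Lemma 3(b). The two laws are therefore within total variation $O(1/Q)$. We work under the planted law from now on.

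**Step 4: simulating the substitutes.** Write $H_t=H_t^*+H_t'$, where $H_t^*$ sums over $c_0,\dots,c_Q$ and $H'_t$ sums over the $\Pi'_j$. The simulated oracle uses
$$h_t^*=\beta+(1-\beta)H_t^*\quad(t\le t_-),\qquad h_t^*=1\quad(t\ge t_+).$$
Its run depends only on the pairs $(x_k,c_k)$ and independent randomness. Given the frames and phases, its queries are independent of the $\Pi'_j$. Lemma 3 thus applies to $H'_t$ at every query.

For $t\ge t_+$, Lemma 3(b) shows that the true and simulated answers differ negligibly.

For $t\le t_-$, we have
$$Zh_t-h_t^*=\beta(Z-1)+(1-\beta)H'_t.$$
This difference and its gradient are negligible, as is $\log Z$. To apply (F1), it remains to bound $\nabla\log h_t^*$.

By (2), $v=v(t)$ lies in $[v_0,v_1]$. Put $r=2\tau\sqrt m$. At $|y|=r$,
$$\varphi_v(y)/\lambda\le\exp\big(m(1+3\theta)/2-2me^{-\theta}\big)\le1,$$
and $|y|\varphi_v(y)$ decreases beyond this radius. Separating the centers within distance $r$ of $e^{-t}z$ from the rest gives
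$$|\nabla H_t^*|\le r\tau^{-2}(H_t^*+Q+1).$$
Hence $|\nabla\log h_t^*|\le Q^{O(1)}$. By (F1) and (F2), the true and simulated runs agree outside probability $O(1/Q)$.

**Step 5: the watermark survives.** Let $y$ be the output of the simulated run, and suppose $\Delta\le\tau\sqrt m$. The vector $y-c_0$ is independent of the frame $(u_{j_0i})_i$, so
$$\mathbb E\sum_{i=1}^b\langle u_{j_0i},y-c_0\rangle^2=\frac bm\,\mathbb E|y-c_0|^2\le4b\tau^2.$$
Each number $\langle u_{j_0i},c_0\rangle/s+\omega_{j_0i}$ is within $1/8$ of $\mathbb Z$. If the detector misses $y$, more than $b/4$ terms of the sum must be at least $s^2/64$. By Markov's inequality, this has probability at most $1024\tau^2/s^2<\epsilon/4$.

Altogether, $e_0+e_1\le\epsilon/4+O(1/K)+O(1/Q)\le\epsilon$ at radius $\tau\sqrt m\ge\Delta_*/2$. ∎

## C Proof of Theorem 3

**Statement.** If $\log Q\le c_\epsilon d$, some distribution $\mathcal R$ and some scheme of budget $w$ have $e_0+e_1\le\epsilon$ against all attacks of radius $c_\epsilon w\sqrt{d/\log Q}$ with access to every positive level.

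We keep the conventions of Appendix B and assume $d\ge K\ell$. Put
$$\rho=\frac w6,\quad k=\lceil3\log_2Q\rceil,\quad q=2^k,\quad n=\Big\lfloor\frac d{2k}\Big\rfloor,\quad d'=d-nk,\quad\sigma_0^2=\frac{\rho^2}{K\ell},\quad r=\frac{\sigma_0\sqrt{d'}}9.$$

**Step 1: the distribution.** By volume comparison, the ball of radius $2\rho$ about the origin in $\mathbb R^k$ contains a $\rho$-separated set $\mathcal A$ of $q$ symbols. Let $\mathcal C$ be a maximal $r$-separated subset of $\mathbb R^{d'}$. For $j\ge1$, every ball of radius $jr$ contains between $(j-1)^{d'}$ and $(2j+1)^{d'}$ points of $\mathcal C$.

A real image $(c,a_1,\dots,a_n)$ has independent components. The tag $c\in\mathcal C$ has probability proportional to $e^{-|c|^2/(2\sigma_0^2)}$. Each block $a_i$ is uniform on $\mathcal A$ with probability $1-\beta$. Otherwise it is uniform on the ball of radius $3\rho$ about the origin.

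**Step 2: the scheme.** For every tag $c$, the key contains independent uniformly random functions
$$g_c:\{1,\dots,n-1\}\to\mathcal A,\qquad\chi_c:\mathcal A^{n-1}\to\mathcal A.$$
An image whose blocks all lie in $\mathcal A$ is marked with probability $1-\beta$. Other images are unchanged. To mark an image, choose a uniform index $I<n$, set $a_I=g_c(I)$, and then set $a_n=\chi_c(a_{<n})$.

The displacement is at most $4\sqrt2\rho<w$. On $\mathcal C\times\mathcal A^n$, the density $h=d\mathcal F/d\mathcal R$ is
$$h(c,a)=\beta+(1-\beta)\frac{q^2}{n-1}\,\#\{i<n:a_i=g_c(i)\}\,\mathbf 1\{a_n=\chi_c(a_{<n})\}.$$
Elsewhere $h=1$. Thus $\beta\le h\le q^2$.

The detector rounds the tag to $\mathcal C$ and the blocks to $\mathcal A$. It flags the image if $a_i=g_c(i)$ for some $i<n$. Hence $e_1\le n/q$.

**Step 3: posteriors.** For a query $(t,z)$, put $\sigma^2=e^{2t}-1$. Let $\pi$ be the posterior of $X\sim\mathcal R$ given $X+\sigma\xi=e^tz$. It is a product over the tag and the blocks, and
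$$h_t(z)=\mathbb E_\pi h,\qquad\nabla h_t(z)=e^t\sigma^{-2}\operatorname{Cov}_\pi(h,X).\tag{3}$$
The tag has posterior weights $e^{-|c-z'|^2/(2\sigma_1^2)}$ for some $z'$, where $\sigma_1^{-2}=\sigma^{-2}+\sigma_0^{-2}$. Some tag is within $r$ of $z'$. For $j\ge1$, the shell $jr\le|c-z'|<(j+1)r$ therefore has mass at most
$$(2j+3)^{d'}e^{-(j^2-1)d'/162}.$$
So the tag has variance $O(r^2)$. The blocks are bounded, so the total variance of $\pi$ is $Q^{O(1)}$.

Fix a tag $c_0$. Let $\hat a$ be the word of symbols nearest to the blocks of $e^tz$, and put
$$\nu=\pi\big(\{c_0\}\times(\mathcal A^n\setminus\{\hat a\})\big).$$
We claim that $(1+\sigma^{-8})\nu$ is negligible for every query.

*If $\sigma\ge\sigma_0$,* there are at least $8^{d'}$ tags within $9r$ of $z'$, each of weight at least $e^{-d'}$. Every tag thus has posterior probability at most $(e/8)^{d'}\le e^{-d'}$. The same bound holds for the prior. The claim follows because $d'\ge K\ell/2$ and $\sigma_0^{-2}\le36Q^3$.

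*If $\sigma<\sigma_0$,* consider a block $z_i$ of $e^tz$ and a symbol $a\ne\hat a_i$. Then $|z_i-a|\ge\rho/2$. Take the ball of radius $\rho/8$ whose center is at distance $\rho/4$ from $a$ in the direction of $z_i$. It has prior mass at least $\beta24^{-k}$. Its points have squared distance to $z_i$ at most $|z_i-a|^2-\rho^2/10$. Comparing likelihoods, and summing over symbols and blocks, gives
$$\nu\le n\beta^{-1}24^ke^{-\rho^2/(20\sigma^2)}.$$
The claim follows because $\rho^2/\sigma^2\ge K\ell$ and $1/\rho\le6Q$.

**Step 4: simulation.** Outside probability $O(1/Q)$, the target $(c_0,a^0)$ is marked and no other sample has tag $c_0$. Condition on this event. The word $a^0$ is then uniform and independent of the marked index $I$.

Let $h^*$ agree with $h$ except on $\{c_0\}\times\mathcal A^n$, where
$$h^*(c_0,a)=\beta+(1-\beta)\frac{q^2}{n-1}\mathbf 1\{a=a^0\}.$$
Simulate the oracle by using $h^*$ in (3). This run depends only on the target, the keys of other tags, and independent randomness. Given all of these, each fixed word $a$ satisfies $h(c_0,a)\ne h^*(c_0,a)$ with probability at most $n/q$:

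- If $a=a^0$, a difference requires a match with $g_{c_0}$ at an index other than $I$.
- If $a$ differs from $a^0$ only in the last block, both values are $\beta$.
- Otherwise, a difference requires $a_n$ to equal a fresh uniform value of $\chi_{c_0}$.

Outside probability $Qn/q\le1/Q$, the two functions therefore agree at $(c_0,\hat a)$ for every query. They then differ only on a set of posterior mass $\nu$. By (3), Cauchy–Schwarz and (F1), the answers differ by at most
$$Q^{O(1)}(1+\sigma^{-4})\sqrt\nu,$$
which is negligible. By (F2), the runs agree outside probability $O(1/Q)$.

**Step 5: the watermark survives.** If $\Delta<r/2$, the detector recovers $c_0$. At most $4\Delta^2/\rho^2$ blocks are rounded to a symbol different from the target's. In the simulated run, this set of blocks is independent of $I$. Hence
$$e_0+e_1\le\frac{4\Delta^2}{\rho^2(n-1)}+O(1/Q).$$
Both $r$ and $\rho\sqrt{n-1}$ are at least $c_\epsilon w\sqrt{d/\ell}$, which proves the theorem. ∎

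## D Proof of Lemma 3

**Statement.** At a fixed point, the codebook is negligible for $t\le t_-$, close to the constant $1$ for $t\ge t_+$, and close to its conditional mean at $t_*$.

A Poisson sum $\sum_{c\in\Pi}f(c)$ has mean $\lambda\int pf$ and variance $\lambda\int p|f|^2$. We use $p\le4^b$, the inequalities (2), and the Chernoff bounds
$$\mathbb P[\chi_m^2\ge e^\theta m]\le e^{-\theta^2m/6},\qquad\mathbb P[\chi_m^2\le e^{-\theta}m]\le e^{-\theta^2m/6}.$$
All balls below are centered at $e^{-t}z$.

**(a)** Here $v(t)\le v_1$. The ball of squared radius $mv_2$ has volume at most $(2\pi ev_2)^{m/2}$. It therefore contains a center with probability at most $4^be^{-\theta m/2}$.

The centers outside the ball contribute at most $4^be^{-\theta^2m/6}$ to the mean of $H_t(z)$. By Cauchy–Schwarz, their contribution to the gradient has mean norm at most $4^b(\sqrt m/\tau)e^{-\theta^2m/12}$. Markov's inequality proves (a).

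**(b)** Here $v=v(t)\ge t_+/2\ge e^2v_3$. Thus, everywhere,
$$\varphi_v/\lambda\le e^{-m/2},\qquad|\nabla\varphi_v|/\lambda\le e^{-m/2}/\sqrt v .$$
This bounds the contribution of a single center. It also shows that $H_t(z)$ and $\nabla H_t(z)$ have variances at most $4^be^{-m/2}$ and $4^be^{-m/2}m/v$.

Since each frame is orthonormal,
$$\bar H_t(z)=\frac1N\sum_j\prod_{i=1}^b\psi_t\big(e^{-t}\langle u_{ji},z\rangle/s+\omega_{ji}\big),\qquad\psi_t=\psi*N(0,v(t)/s^2).\tag{4}$$
The function $\psi_t$ has mean one, and its $k$th Fourier coefficient has modulus at most $e^{-2\pi^2k^2v/s^2}$. As $v/s^2\ge K^3\ell/2$, both $\psi_t-1$ and $\psi_t'$ are uniformly negligible. So are $\bar H_t-1$ and $\nabla\bar H_t$. Chebyshev's inequality proves (b).

**(c)** Split the sum at squared radius $mv_4$. The inner part has mean at most $4^be^{-\theta^2m/6}$. Each outer term is at most
$$\exp\Big(\frac m2\big(1-2\theta-e^{-\theta}\big)\Big)\le e^{-\theta m/2},$$
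so the outer part has variance at most $4^be^{-\theta m/2}$. Consequently
$$\mathbb E|H_{t_*}(z)-\bar H_{t_*}(z)|\le2\cdot4^be^{-\theta^2m/6}+2^be^{-\theta m/4},$$
which is negligible. ∎

## E Proof of Lemma 4

**Statement.** With probability $1-O(1/K)$, the distribution constructed in Appendix B satisfies $\mathsf W(\gamma,\mathcal F)\le w$.

Define the seminorm $\|G\|=\sup_f\int fG\,d\gamma$, where $f$ ranges over 1-Lipschitz functions of $\gamma$-mean zero. It does not increase under $P_t$. Kantorovich duality gives $\mathsf W(\gamma,\mathcal F)\le\|H_0\|/Z$. Moreover,
$$\|H_0\|\le\|H_0-H_{t_*}\|+\|H_{t_*}-\bar H_{t_*}\|+\|\bar H_0\|.$$

**First term.** For a single Gaussian bump $G$, integration by parts gives
$$\int f(G-P_{t_*}G)\,d\gamma=\int_0^{t_*}\!\!\int\langle\nabla P_tf,\nabla G\rangle\,d\gamma\,dt\le t_*\int|\nabla G|\,d\gamma.$$
Sum over the bumps and use $\mathbb Ep=1$. This yields
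$$\mathbb E\|H_0-H_{t_*}\|\le t_*\sqrt m/\tau=O(\theta\tau\sqrt m)=O(w/K).$$

**Second term.** Every admissible $f$ satisfies $|f(z)|\le|z|+\sqrt m$. By Lemma 3(c), this term has negligible mean.

**Third term.** Formula (4) also holds at $t=0$. In suitable orthonormal coordinates, each of the $N$ measures averaged in $\bar H_0\gamma$ is a product of $m-b$ standard Gaussians and $b$ one-dimensional measures $q\gamma$. Here $q\ge0$ has period $s$ and average one. By the Fourier bound in Appendix D, the mass $M$ of $q\gamma$ differs negligibly from one.

We use Theorem 1 of Peyre (2018): for probability measures $\mu$ and $\gamma$,
$$\mathsf W_2(\mu,\gamma)\le2\sup\Big\{\int f\,d(\mu-\gamma):\|f'\|_{L^2(\gamma)}\le1\Big\}.$$
The function $q-1$ has an antiderivative $A$ with $|A|\le s$. For $f$ of $\gamma$-mean zero,
$$\int fq\,d\gamma=\int A\,(xf-f')\,d\gamma\le s\big(\|f\|_2^2+\|f'\|_2^2\big)^{1/2}\le\sqrt2\,s\|f'\|_2,$$
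where the last step is the Gaussian Poincaré inequality. Thus $\mathsf W_2(q\gamma/M,\gamma)\le3s$. Taking product couplings and averaging over $j$ gives
$$\|\bar H_0\|\le4s\sqrt b=O(w/K),$$
because $t_+\le w^2$.

We conclude that $\mathbb E\|H_0\|=O(w/K)$. Since $Z-1$ is negligible by Lemma 3(b), Markov's inequality completes the proof. ∎
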